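\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\Lip}{\operatorname{Lip}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{fact}[theo]{Fact}
\newtheorem{cor}[theo]{Corollary}

\begin{document}

\title[Lower limits and periodic sequences]{Lower limits of maximal monotone operators realized by periodic sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{47H05, 49J52, 47H09, 46B10}
\keywords{Maximal monotone operator, representable operator, lower limit,
subdifferential, Kirszbraun extension}

\begin{abstract}
Garc\'{\i}a and Lassonde obtained a nonmaximal lower limit of maximal
monotone operators by letting two operators alternate. We show that in a
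reflexive Banach space every lower limit, and indeed every representable
operator, is obtained in this way, unless it has a single maximal monotone
extension and that extension is affine. In particular, any intersection of
maximal monotone operators is the intersection of two. For subdifferentials
the right number is three: every lower limit of convex subdifferentials is the
intersection of three subdifferentials if and only if the space is separable
and reflexive, and two are enough only on the line.
\end{abstract}

\maketitle

\section{Introduction}
Throughout, $X$ is a nonzero real Banach space with dual $X^*$, and
$\Gamma(X)$ is the set of proper lower semicontinuous (lsc) convex functions
on $X$. An operator from $X$ to $X^*$ is a subset of the Banach space
$Z:=X\times X^*$. For $z=(x,x^*)$ and $w=(y,y^*)$ we put
$$
c(z):=\langle x,x^*\rangle,\qquad [z,w]:=\langle x,y^*\rangle+\langle y,x^*\rangle,
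$$
so that $c(z+w)=c(z)+[z,w]+c(w)$. When $X$ is reflexive, the form
$[\cdot,\cdot]$ identifies $Z$ with its dual, and conjugates and
subdifferentials of functions on $Z$ are taken in this duality.

We say that $T\subset Z$ is
\smallbreak
$\bullet$ \emph{monotone} if $c(z-w)\ge0$ for all $z,w\in T$;
\smallbreak
$\bullet$ \emph{maximal monotone} if, in addition, no larger set is monotone;
\smallbreak
$\bullet$ \emph{representable} if $T=L(f):=\{z: f(z)=c(z)\}$ for some
$f\in\Gamma(Z)$ with $f\ge c$; such an $f$ \emph{represents} $T$.
\smallbreak
\noindent
A point $z$ is \emph{monotonically related} to $T$ if $c(z-w)\ge0$ for all
$w\in T$. For nonempty $T$ this means $\varphi_T(z)\le c(z)$, where
$$
\varphi_T(z):=\sup_{w\in T}\,\bigl([z,w]-c(w)\bigr)
$$
is the function of Fitzpatrick \cite{Fit88}. Representable operators are
closed and monotone, and a maximal monotone $T$ is represented by $\varphi_T$.

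\begin{fact}\label{rep}
Let $X$ be reflexive and let $T\subset Z$ be nonempty and monotone.
\smallbreak
{\rm (1) \cite[Proposition 1]{GMS12}} One has $\varphi_T\le\varphi_T^*$ and
$c\le\varphi_T^*$, with equalities on $T$. The operator $T$ is representable
if and only if $T=L(\varphi_T^*)$.
\smallbreak
{\rm (2) \cite[Theorem 3.1]{BS03}} If $f$ represents $T$ and $f^*\ge c$, then
$T$ is maximal monotone.
\smallbreak
{\rm (3) \cite[Lemma 20]{GMS12}} If $T$ has only one maximal monotone
extension, then $\varphi_T\ge c$ or this extension is an affine subspace of $Z$.
\end{fact}

The \emph{lower limit} $\liminf T_n$ of a sequence of nonempty operators
consists of the norm limits of sequences $(z_n)$ with $z_n\in T_n$. A sequence
of functions $(f_n)$ \emph{epi-converges} to $f$ if $\liminf f_n(z_n)\ge f(z)$
whenever $z_n\to z$, and if each $z$ is the limit of a sequence $(z_n)$ with
$f_n(z_n)\to f(z)$. Garc\'{\i}a and Lassonde proved the following; see
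\cite{BGM16} for an extension of the first part to operators of type (D).

\begin{fact}\label{GL}
Let $X$ be reflexive and let $(T_n)$ be a sequence of maximal monotone
operators whose lower limit $T$ is nonempty.
\smallbreak
{\rm (1) \cite[Theorem 3.3]{GL12}} $T$ is representable.
\smallbreak
{\rm (2) \cite[Proposition 2.1, Theorem 2.2]{GL19}} If $f_n$ represents $T_n$
and $(f_n)$ epi-converges to $f$, then $f$ represents $T$.
\end{fact}

To show that $T$ need not be maximal, both \cite{GL12} and \cite{GL19} use the
sequence that alternates between the two axes of $\R\times\R$. This example
looks very special, since the lower limit of a periodic sequence of closed sets
is merely the intersection of its terms. We ask how special it really is:
\emph{which lower limits are also lower limits of periodic sequences, and what
period is needed?}

The closest results we know concern the intersection of \emph{all} maximal
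monotone extensions.

\begin{fact}\label{polar}
A nonempty representable operator on a reflexive space $X$ is the intersection
of all its maximal monotone extensions if $\dim X<\infty$ {\rm\cite{MLS05}}, or
if its convex hull is not monotone {\rm\cite{BMS14}}.
\end{fact}

The second case is proved in \cite{BMS14} in the wider setting of topological
vector spaces. Versions for lower limits are given in \cite[Theorem 3.3(2),
Corollary 3.4]{GL12}. It is also known that a monotone operator with two
maximal monotone extensions has a continuum of them
\cite[Proposition 17]{GMS12}. None of these results says that finitely many
extensions suffice, even in $\R^2$. We prove:
\smallbreak
(1) In a reflexive space, a representable operator $T$ with more than one
maximal monotone extension has a continuum of such extensions, any two of which
meet exactly in $T$ (Theorem \ref{two}). Thus period two realizes every
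intersection of maximal monotone operators, and every lower limit apart from an
affine exception (Corollary \ref{period2}).
\smallbreak
(2) In a separable reflexive space, the nonempty lower limits of
subdifferentials are exactly the contact operators of two convex functions, and
each of them is the intersection of three subdifferentials (Theorem
\ref{three}). Two do not suffice when $\dim X\ge2$.
\smallbreak
(3) The statement on lower limits in (1) fails in every nonreflexive space.
The three subdifferentials in (2) need not exist in any space that is
nonreflexive or nonseparable (Theorem \ref{sharp}).
\smallbreak
The positive results come from one construction, given in the next section,
which inserts between two convex functions a third one that is curved in a
prescribed direction wherever the first two differ.

\section{Insertion of convex functions}\label{ins}

In this section we fix a Banach space $E$, two functions $f\le g$ in
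$\Gamma(E)$ and a functional
$$
\ell\in\dom g^*-\dom g^*\subset E^*.
$$
We shall add up smoothed maxima of $f$ and of minorants of $g$. Smoothed
maxima are a standard tool in convex approximation; see, e.g., \cite{Aza13}.
Ours are built on the triangle
$$
D:=\{(r,s)\in\R^2: |s|\le r\le1\}.
$$

\begin{lem}\label{cover}
There are convex Lipschitz functions $g_k:E\to\R$ and numbers
$\eps_k\in(0,1)$, $k\ge1$, such that $g_k+\eps_k|\ell|\le g$ and the maps
$$
u_k:\dom f\to\R^2,\qquad u_k(x):=\bigl(g_k(x)-f(x),\ \eps_k\ell(x)\bigr),
$$
have the following property: if $f(x)<g(x)$, then $u_k(x)\in\inte D$ for some
$k$. If $E$ is separable, the $g_k$ can be taken affine.
\end{lem}

\begin{proof}
Write $\ell=p^*-q^*$ with $p^*,q^*\in\dom g^*$. For some constant $K$ we have
$g\ge\max(p^*,q^*)-K=\gamma_0+|\ell|/2$, where $\gamma_0:=(p^*+q^*)/2-K$.
Next, write $g=\sup_{n\ge1}\gamma_n$ with $\gamma_n$ convex and Lipschitz, using
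the infimal convolutions of $g$ with large multiples of the norm. If $E$ is
separable, use instead countably many continuous affine minorants of $g$; these
are provided by the Lindel\"of property of $\{(x,t):t<g(x)\}$.

Let $(g_k,\eps_k)$ enumerate the pairs
$$
\bigl((1-2\eps)\gamma_n+2\eps\gamma_0-\delta,\ \eps\bigr),
$$
where $n\ge1$ and where $\eps\in(0,1/2)$ and $\delta\ge0$ are rational. Clearly
$g_k+\eps_k|\ell|\le g$. If $f(x)<g(x)$, choose $n$ and $\delta$ such that
$r:=\gamma_n(x)-\delta-f(x)\in(0,1)$. As $\eps\to0$, the corresponding points
$u_k(x)$ tend to $(r,0)\in\inte D$.
\end{proof}

We fix such a sequence, together with weights $\lambda_k>0$ satisfying
\begin{equation}\label{weights}
\sum_k\lambda_k\bigl(1+|g_k(0)|+\Lip g_k\bigr)\le 1/4 .
\end{equation}
Call a function on $\R^2$ \emph{admissible} if it is convex and $C^1$, vanishes
at the origin, and has its gradient in $[0,2]\times[-2,2]$.

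\begin{lem}\label{chain}
Let $\Psi_k$, $k\ge1$, be admissible, and let
\begin{equation}\label{defh}
h:=f+\sum_k\lambda_k\,\Psi_k\circ u_k\ \text{ on }\dom f,\qquad
h:=+\infty\ \text{ elsewhere.}
\end{equation}
Then $h\in\Gamma(E)$ and $\dom h=\dom f$. For $x\in\dom f$, put
$(\mu_k,\tau_k):=\nabla\Psi_k(u_k(x))$ and
$$
h_x:=\Bigl(1-\sum_k\lambda_k\mu_k\Bigr)f+\sum_k\lambda_k(\mu_kg_k+\tau_k\eps_k\ell).
$$
Then $\partial h(x)=\partial h_x(x)$.
\end{lem}

\begin{proof}
By \eqref{weights}, the function
$$
F(x,t):=t+\sum_k\lambda_k\Psi_k\bigl(g_k(x)-t,\eps_k\ell(x)\bigr)
$$
is finite, convex and Lipschitz on $E\times\R$, and $F(x,t)-t/2$ is
nondecreasing in $t$. Since $h(x)=F(x,f(x))$ on $\dom f$, the function $h$ is
convex with domain $\dom f$. If $x_n\to x$ and $t<f(x)$, then
$\liminf h(x_n)\ge F(x,t)$. Letting $t\uparrow f(x)$ shows that $h$ is lsc.

Fix $x\in\dom f$. The function $h_x$ is convex, the coefficient of $f$ being at
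least $1/2$. For $y\in\dom f$ we have
\begin{equation}\label{hx}
h_x(y)-h_x(x)=f(y)-f(x)+\sum_k\lambda_k\nabla\Psi_k(u_k(x))\cdot(u_k(y)-u_k(x)).
\end{equation}
Hence $h(y)-h(x)=h_x(y)-h_x(x)+R(y)$, where $R=\sum_k\lambda_kR_k$ and
$$
R_k(y):=\Psi_k(u_k(y))-\Psi_k(u_k(x))-\nabla\Psi_k(u_k(x))\cdot(u_k(y)-u_k(x))\ge0 .
$$
This gives $\partial h_x(x)\subset\partial h(x)$.

Conversely, let $x^*\in\partial h(x)$, $y\in\dom f$ and $y_t:=x+t(y-x)$ for
$0<t\le1$. The quotient $(f(y_t)-f(x))/t$ is bounded above by convexity. It is
also bounded below, because when it is negative we have
$$
t\langle y-x,x^*\rangle\le h(y_t)-h(x)\le t\,\|y-x\|\Lip F+\tfrac12\bigl(f(y_t)-f(x)\bigr).
$$
So $|u_k(y_t)-u_k(x)|\le Ct(1+\Lip g_k)$ with $C$ independent of $k$ and $t$.
By \eqref{weights} and dominated convergence, $R(y_t)=o(t)$. Therefore
$$
t\langle y-x,x^*\rangle\le h_x(y_t)-h_x(x)+o(t)\le t\bigl(h_x(y)-h_x(x)\bigr)+o(t),
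$$
and $x^*\in\partial h_x(x)$.
\end{proof}

Let $P$ be the Euclidean projection onto $D$, and put
$$
\Psi(u):=\max_{p\in D}\bigl(p\cdot u-\tfrac12|p|^2\bigr),\qquad
\rho(u):=\operatorname{dist}(u,\R^2\setminus D).
$$
Then $\nabla\Psi=P$, so $\Psi$ is admissible. Moreover $\Psi(u)=|u|^2/2$ on $D$,
and
\begin{equation}\label{Psi}
0\le\Psi(r,s)\le\max(r+|s|,0).
\end{equation}
In particular, $\Psi$, $\nabla\Psi$ and $\rho$ vanish on the cone
$D_0:=\{r+|s|\le0\}$. Since $g_k+\eps_k|\ell|\le g$, we also have
\begin{equation}\label{contact}
f(x)=g(x)<+\infty\quad\Longrightarrow\quad u_k(x)\in D_0\ \text{ for all }k.
\end{equation}

\begin{lem}\label{proj}
For all $u,v\in\R^2$,
$$(Pu-Pv)\cdot(u-v)\ge|\rho(u)-\rho(v)|\,|u-v|.$$
\end{lem}

\begin{proof}
If both points are in $D$, this holds because $\rho$ is $1$-Lipschitz. If
neither is, it holds because $P$ is monotone. Let $u\in D$, $v\notin D$ and
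$p:=Pv$. As $p$ is a boundary point, $|u-p|\ge\rho(u)$. The point
$u':=u+\rho(u)(v-p)/|v-p|$ belongs to $D$, so $(u'-p)\cdot(v-p)\le0$, that is,
$(u-p)\cdot(p-v)\ge\rho(u)|p-v|$. Hence
\[
(u-p)\cdot(u-v)=|u-p|^2+(u-p)\cdot(p-v)\ge\rho(u)|u-v|. \qedhere
\]
\end{proof}

\begin{prop}\label{insert}
There are $h\in\Gamma(E)$ and $\theta:\dom f\to[0,+\infty)$ such that
$f\le h\le g$, $\dom h=\dom f$, and the following hold for $x,y\in\dom f$.
\smallbreak
{\rm (i)} If $f(x)=g(x)$, then $\theta(x)=0$ and $\partial h(x)=\partial f(x)$.
\smallbreak
{\rm (ii)} If $f(x)<g(x)$, then $\theta(x)>0$ and $h(x)>f(x)$. If in addition
$\partial h(x)\cap\partial h(y)\ne\emptyset$, then $\ell(x)=\ell(y)$.
\smallbreak
{\rm (iii)} If $x^*\in\partial h(x)$ and $y^*\in\partial h(y)$, then
$$
\tfrac12\langle x-y,x^*-y^*\rangle\ge
|\theta(x)-\theta(y)|^2+|\theta(x)-\theta(y)|\,|\ell(x-y)|.
$$
\end{prop}

\begin{proof}
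Define $h$ by \eqref{defh} with $\Psi_k=\Psi$ for all $k$, and let
$$\theta:=\tfrac14\sum_k\lambda_k\eps_k\,\rho\circ u_k.$$
The inequalities $f\le h\le g$ follow from \eqref{weights} and \eqref{Psi}.
Assertion (i) follows from \eqref{contact} and Lemma \ref{chain}, and the first
part of (ii) from Lemma \ref{cover}.

Let $x^*\in\partial h(x)$, $y^*\in\partial h(y)$ and
$Q:=\langle x-y,x^*-y^*\rangle$. By Lemma \ref{chain}, $\langle y-x,x^*\rangle$
is at most the right-hand side of \eqref{hx}. Adding the inequality obtained by
exchanging $x$ and $y$, we find
\begin{equation}\label{Q}
Q\ge\sum_k\lambda_k\bigl(Pu_k(x)-Pu_k(y)\bigr)\cdot\bigl(u_k(x)-u_k(y)\bigr).
\end{equation}
The $k$th term is at least $\lambda_k|Pu_k(x)-Pu_k(y)|^2$. So $x^*=y^*$ forces
$Pu_k(x)=Pu_k(y)$ for all $k$. For an index with $u_k(x)\in\inte D$, this gives
$u_k(x)=u_k(y)$, hence $\ell(x)=\ell(y)$. This completes (ii).

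Finally, let $\delta_k:=|\rho(u_k(x))-\rho(u_k(y))|$. By \eqref{Q} and Lemma
\ref{proj}, $Q\ge\sum_k\lambda_k\delta_k|u_k(x)-u_k(y)|$. Since
$|u_k(x)-u_k(y)|$ is at least $\eps_k|\ell(x-y)|$ and at least $\delta_k$, we get
$Q\ge4|\theta(x)-\theta(y)|\,|\ell(x-y)|$ and
$$
Q\ge\sum_k\lambda_k\delta_k^2\ge\Bigl(\sum_k\lambda_k\delta_k\Bigr)^2
\ge16|\theta(x)-\theta(y)|^2 .
$$
These two bounds imply (iii).
\end{proof}

\section{Period two for maximal monotone operators}

In this section $X$ is reflexive. The function
$j(x,x^*):=\frac12\|x\|^2+\frac12\|x^*\|^2$ satisfies $j^*=j\ge|c|$. We put
$$
J_+:=\{z:j(z)=c(z)\},\qquad J_-:=\{z:j(z)=-c(z)\}.
$$
These are the graphs of the duality mapping and of its negative. In particular
$J_+$ is monotone.

The next lemma is essentially the kernel average construction of Bauschke and
Wang \cite{BW09}. We include a proof, which follows the duality argument of
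Simons and Z\u{a}linescu \cite{SZ04}.

\begin{lem}\label{minty}
Let $h\in\Gamma(Z)$ and $z\in Z$. There are $m\in Z$ and $d\in J_+$ such that
$m-d\in\partial h(m+d)$ and $m-z\in J_-$.
\end{lem}

\begin{proof}
Replacing $h$ by $h(z+\cdot)-[z,\cdot]$, we may suppose $z=0$. On $Z\times Z$
let
$$
F(m,d):=\tfrac12h(m+d)+\tfrac12h^*(m-d),\qquad G(m,d):=j(m)+j(d).
$$
Identify $Z\times Z$ with its dual through the pairing
$$
[m,m']-[d,d']=\tfrac12[m+d,m'-d']+\tfrac12[m-d,m'+d'].
$$
Then $F^*=F$ and $G^*=G$, and $G$ is even and continuous. Also
$$
F(m,d)\ge\tfrac12[m+d,m-d]=c(m)-c(d),\qquad G(m,d)\ge c(d)-c(m).
$$
Thus $F+G\ge0$, and the Fenchel--Rockafellar duality theorem yields $(m,d)$ with
$F(m,d)+G(m,d)\le0$. Both inequalities above are then equalities, which is the
assertion.
\end{proof}

A monotone operator $T$ has more than one maximal monotone extension if and only
if there are points $p,q$, monotonically related to $T$, with $c(p-q)<0$. Our
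first main result spreads this disagreement between two points over a whole graph.

\begin{theo}\label{two}
Let $X$ be reflexive and let $T\subset Z$ be nonempty and representable. Let
$p,q$ be monotonically related to $T$, and suppose that $e:=p-q$ satisfies
$c(e)<0$. Then there are a maximal monotone $M\supset T$ and a function
$\vartheta:M\to[0,+\infty)$, vanishing exactly on $T$, such that the operators
$$
M_t:=\{m+t\vartheta(m)e:m\in M\},\qquad 0\le t\le1,
$$
are maximal monotone and satisfy $M_s\cap M_t=T$ whenever $s\ne t$.
\end{theo}

\begin{proof}
\textit{Step 1: choice of the norm.} Write $e=(x_0,-x_0^*)$, so that
$\kappa:=\langle x_0,x_0^*\rangle=-c(e)>0$, and let $Y:=\ker x_0^*$. We give
$X=\R x_0\oplus Y$ the equivalent norm
$\|\xi x_0+y\|^2:=\kappa\xi^2+\|y\|^2$, and identify $Y^*$ with the annihilator
of $x_0$. At $z=(\xi x_0+y,\xi^*x_0^*+y^*)$ we have
$$
j(z)\mp c(z)=\tfrac\kappa2(\xi\mp\xi^*)^2+
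\bigl(\tfrac12\|y\|^2+\tfrac12\|y^*\|_{Y^*}^2\mp\langle y,y^*\rangle\bigr),
$$
where both summands are nonnegative, and $[z,e]=\kappa(\xi^*-\xi)$. Consequently
\begin{equation}\label{norm}
[d,e]=0\ \text{ for all }d\in J_+,\qquad J_-+\R e=J_- .
\end{equation}

\textit{Step 2: definition of $M$ and $\vartheta$.} Let $f:=\varphi_T$,
$g:=\varphi_T^*$ and $\ell:=[\cdot,e]$. We have $f\le g$ by Fact \ref{rep}(1),
and $p,q\in\dom\varphi_T=\dom g^*$. So Proposition \ref{insert} applies on
$E=Z$ and provides $h$ and $\theta$. Put
$$
M:=\{m\in Z: m-d\in\partial h(m+d)\text{ for some }d\in J_+\}.
$$
Let $m,m'\in M$, with associated $d,d'\in J_+$, and let
$\Delta:=|\theta(m+d)-\theta(m'+d')|$. Since $J_+$ is monotone,
$$
\tfrac12\bigl[(m+d)-(m'+d'),(m-d)-(m'-d')\bigr]=c(m-m')-c(d-d')\le c(m-m').
$$
By \eqref{norm}, $\ell(d)=\ell(d')=0$. Proposition \ref{insert}(iii) therefore
gives
\begin{equation}\label{slack}
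c(m-m')\ge\Delta^2+\Delta\,\bigl|[m-m',e]\bigr|.
\end{equation}
Taking $m=m'$, we see that $\theta(m+d)$ depends only on $m$. We define
$$\vartheta(m):=\theta(m+d)/(1+\kappa).$$

\textit{Step 3: the zeros of $\vartheta$.} If $w\in T$, then $f(w)=g(w)=c(w)$.
As $g=f^*$, this gives $w\in\partial f(w)=\partial h(w)$. So $w\in M$, with
$d=0$, and $\vartheta(w)=0$.

Conversely, suppose $\vartheta(m)=0$, and put $a:=m+d$ and $b:=m-d$. By
Proposition \ref{insert}(i) and (ii), $f(a)=g(a)$ and $b\in\partial f(a)$. Hence
$$
[a,b]=f(a)+f^*(b)=g(a)+g(b)\ge c(a)+c(b)=[a,b]+4c(d).
$$
Since $c(d)=j(d)$, we obtain $d=0$ and then $g(m)=c(m)$. Thus
$m\in L(\varphi_T^*)=T$.

\textit{Step 4: conclusion.} Let $0\le t\le1$ and $m,m'\in M$. With $\Delta$ as
above, the number $\sigma:=t(\vartheta(m)-\vartheta(m'))$ satisfies
$|\sigma|\le\Delta$ and $\kappa\sigma^2\le\Delta^2$. By \eqref{slack},
$$
c(m-m'+\sigma e)=c(m-m')+\sigma[m-m',e]-\kappa\sigma^2\ge0,
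$$
so $M_t$ is monotone. Let $z$ be monotonically related to $M_t$. Lemma
\ref{minty} gives $m\in M$ with $m-z\in J_-$. By \eqref{norm}, the point
$n:=m+t\vartheta(m)e-z$ lies in $J_-$. So $0\le c(n)=-j(n)$, whence $n=0$ and
$z\in M_t$. Thus each $M_t$, including $M_0=M$, is maximal monotone.

By Step 3, $T\subset M_t$. Let $s\ne t$ and suppose that $z=m+t\vartheta(m)e$,
with $m\in M$, belongs to $M_s$. Comparing $z$ with $m+s\vartheta(m)e\in M_s$
gives $-\kappa(t-s)^2\vartheta(m)^2\ge0$. Hence $\vartheta(m)=0$ and $z=m\in T$.
\end{proof}

\begin{cor}\label{period2}
Let $X$ be reflexive.
\smallbreak
{\rm (1)} The intersection of any nonempty family of maximal monotone operators
is the intersection of two maximal monotone operators.
\smallbreak
{\rm (2)} Let $T$ be the lower limit of a sequence of maximal monotone operators
or, more generally, any representable operator. Exactly one of the following
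holds:

{\rm (a)} $T=A\cap B=\liminf(A,B,A,B,\dots)$ with $A,B$ maximal monotone;

{\rm (b)} $T$ is not maximal monotone, it has only one maximal monotone
extension, and this extension is affine.

\noindent If $\dim X<\infty$, then {\rm (a)} holds.
\end{cor}

\begin{proof}
The empty set is the intersection of two distinct constant operators, so we
consider nonempty sets only.

(1) The intersection of a family $(T_i)$ is represented by
$\sup_i\varphi_{T_i}$. Unless all the $T_i$ are equal, Theorem \ref{two} applies.

(2) By Fact \ref{GL}(1), $T$ is representable. Clearly (a) and (b) exclude each
other. Suppose (a) fails. Then $T$ is not maximal, and by Theorem \ref{two} it
has only one maximal monotone extension. If we had $\varphi_T\ge c$, then
$T=L(\varphi_T^*)$ would be maximal by Fact \ref{rep}(2). So the extension is
affine by Fact \ref{rep}(3). In finite dimension, Fact \ref{polar} rules out (b).
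\end{proof}

In a Hilbert space $H$, Minty's transformation $(u,v)\mapsto(u+v,u-v)$ carries
the graphs of the nonexpansive maps $H\to H$ onto the maximal monotone operators
\cite{Min62}. We use it first to see that case (b) does occur for lower limits.
Another nonmaximal limit in infinite dimension is given in \cite{AAR23}.

\smallbreak
\noindent{\it Example.} On $H=\ell^2$, consider the isometries
$$N_nu:=(u_2,\dots,u_n,u_1,u_{n+1},u_{n+2},\dots)$$
and the shift $Su:=(u_2,u_3,\dots)$. The sequence $(N_nu)$ converges weakly to
$Su$, and it converges in norm exactly when $u_1=0$. So the lower limit of the
graphs of the $N_n$ is the graph of $S$ restricted to $\{u_1=0\}$. Any
nonexpansive extension $N$ of this restriction satisfies
$$
\|Nu-y\|^2\le u_1^2+\|Su-y\|^2\quad\text{for all }u,y\in H,
$$
as one sees by comparing $u$ with $(0,y_1,y_2,\dots)$. Expanding the squares
shows that $y\mapsto\langle Su-Nu,y\rangle$ is bounded above, so $N=S$.
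\smallbreak

A real-valued $1$-Lipschitz function on a subset of a metric space has a least
and a greatest $1$-Lipschitz extension, and these agree only where all
extensions agree. Theorem \ref{two} provides a substitute for this pair in
Kirszbraun's theorem, where no order is available.

\begin{cor}
Let $N$ be a nonexpansive map from a nonempty subset of a Hilbert space $H$ into
$H$. Let $W$ be the set of points at which all nonexpansive extensions of $N$ to
$H$ agree. Then $N$ has two nonexpansive extensions $N_0,N_1:H\to H$ which agree
exactly on $W$ and whose difference takes its values in a single half-line.
\end{cor}

\begin{proof}
Extensions exist by Kirszbraun's theorem, so the case $W=H$ is trivial.
Otherwise, choose extensions $N',N''$ and a point $u$ with $v:=N'u-N''u\ne0$.
Let $T$ be the intersection of the Minty transforms of the graphs of all the
extensions, and let $p,q$ be the transforms of $(u,N'u)$ and $(u,N''u)$. Then
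$T$ is representable, $e=p-q$ is the transform of $(0,v)$, and
$c(e)=-\|v\|^2$. The operators $M_0,M_1$ of Theorem \ref{two} correspond to
extensions $N_0,N_1$ which agree exactly on $W$, and $N_1-N_0$ takes its values
in $[0,+\infty)v$.
\end{proof}

\section{Period three for subdifferentials}

We now require all terms of the sequences to be subdifferentials. These are
maximal monotone, and they determine the function up to an additive constant
\cite{Roc70}. For $f\le g$ in $\Gamma(X)$, define the \emph{contact operator}
\begin{align*}
C(f,g)&:=\{(x,x^*)\in\partial f: f(x)=g(x)\}\\
&\phantom{:}=\{(x,x^*):g(x)+f^*(x^*)=\langle x,x^*\rangle\}.
\end{align*}
We write $U\oplus V$ for the function $(x,x^*)\mapsto U(x)+V(x^*)$.

\begin{theo}\label{three}
Let $X$ be separable and reflexive. For a nonempty $T\subset Z$, the following
are equivalent:
\smallbreak
{\rm (a)} $T=\liminf\partial f_n$ for some sequence $(f_n)\subset\Gamma(X)$;
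\smallbreak
{\rm (b)} $T=C(f,g)$ for some $f\le g$ in $\Gamma(X)$;
\smallbreak
{\rm (c)} $T=\partial h_1\cap\partial h_2\cap\partial h_3$ for some
$h_1,h_2,h_3\in\Gamma(X)$;
\smallbreak
{\rm (d)} $T$ is the intersection of a nonempty family of subdifferentials of
functions in $\Gamma(X)$.
\end{theo}

\begin{proof}
Obviously (c) implies (d). In (d), the Lindel\"of property of $Z$ allows us to
take the family countable. Listing each member infinitely often gives (a).
\smallbreak
(a)$\Rightarrow$(b). Both properties are invariant under translations of $Z$,
so we suppose $0\in T$. Take $(a_n,a_n^*)\in\partial f_n$ tending to $0$, and add
constants so that $f_n(a_n)=0$. Then
\begin{equation}\label{minor}
f_n(x)\ge\langle x-a_n,a_n^*\rangle,\qquad f_n^*(x^*)\ge\langle a_n,x^*\rangle,
\end{equation}
with equalities at $x=a_n$ and $x^*=a_n^*$.

Let $z\notin T$. Along some subsequence, the distance from $z$ to
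$\partial f_n$ is bounded away from $0$. As $X$ and $X^*$ are separable, there is
a further subsequence along which $f_n$ and $f_n^*$ epi-converge
\cite[Theorem 8.5]{DM93}, say to $U$ and $V$. These functions are convex and lsc.
By \eqref{minor}, they are nonnegative and vanish at the origin. Along the same
subsequence, the function $f_n\oplus f_n^*$, which represents $\partial f_n$,
epi-converges to $U\oplus V$. By Fact \ref{GL}(2), $U\oplus V\ge c$, and the
closed set $L(U\oplus V)$ contains $T$ but not $z$.

By the Lindel\"of property, $T=\bigcap_{k\ge1}L(U_k\oplus V_k)$ for a sequence
of such pairs. Put $g:=\sum_k2^{-k}U_k\in\Gamma(X)$ and
$\overline V:=\sum_k2^{-k}V_k\in\Gamma(X^*)$. Then $g\oplus\overline V\ge c$,
with equality exactly on $T$. So $f:=\overline V{}^*$ satisfies $f\le g$ and
$T=C(f,g)$.
\smallbreak
(b)$\Rightarrow$(c). If $\partial f=\partial g$, then $f=g$ because
$T\neq\emptyset$, and $T=\partial f$. Otherwise, by maximality, there are
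$(p,p^*)\in\partial f$ and $(q,q^*)\in\partial g$ such that $v:=p-q$ and
$\ell:=p^*-q^*$ satisfy $\ell(v)<0$. Since $f\le g$ and $g^*\le f^*$,
$$
v\in\dom f-\dom f,\qquad \ell\in\dom g^*-\dom g^*.
$$

\textit{Step 1: smoothing $f$ in the direction $v$.} Apply Proposition
\ref{insert} on $X^*$ to the pair $g^*\le f^*$ and the functional $v$. Let $h$ be
the resulting function and let $f_0:=h^*$, so that $f\le f_0\le g$. We claim that
$C(f_0,g)=T$ and that
\begin{equation}\label{smooth}
f_0(x)<g(x)\quad\Longrightarrow\quad
\langle v,\cdot\rangle\text{ is constant on }\partial f_0(x).
\end{equation}
We have $c\le g\oplus g^*\le g\oplus h\le g\oplus f^*$, so $T\subset C(f_0,g)$.
If $(x,x^*)\in C(f_0,g)$, the same inequalities give $h(x^*)=g^*(x^*)<+\infty$.
By Proposition \ref{insert}(ii), $g^*(x^*)=f^*(x^*)$, and so $(x,x^*)\in T$.

Now let $f_0(x)<g(x)$ and $x^*,y^*\in\partial f_0(x)$, that is,
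$x\in\partial h(x^*)\cap\partial h(y^*)$. If $g^*(x^*)=f^*(x^*)$, then
$h(x^*)=g^*(x^*)$, and Proposition \ref{insert}(i) gives $x\in\partial g^*(x^*)$.
This yields $g(x)=\langle x,x^*\rangle-h(x^*)=f_0(x)$, which is excluded. So
$g^*(x^*)<f^*(x^*)$, and $\langle v,x^*\rangle=\langle v,y^*\rangle$ by
Proposition \ref{insert}(ii). The claim is proved.

\textit{Step 2: the three functions.} Apply Lemma \ref{cover} on $X$ to the pair
$f_0\le g$ and the functional $\ell$, taking the $g_k$ affine, with linear parts
$g_k'$. Choose $\lambda_k$ as in \eqref{weights}. Let
$$
\chi(r,s):=\bigl((r^2-s^2)(1-r)\bigr)^3\ \text{ on }D,\qquad
\chi:=0\ \text{ outside }D,
$$
and $\tilde\chi(r,s):=s\chi(r,s)$. Both functions are $C^2$ and supported in
$D$, and $\chi>0$ on $\inte D$. Choose $\eta>0$ so that the Hessians of
$\eta\chi$ and $\eta\tilde\chi$ have operator norm at most $1/2$, and put
$$
\Psi_{k,1}:=\Psi,\qquad\Psi_{k,2}:=\Psi+\eta\eps_k\chi,\qquad
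\Psi_{k,3}:=\Psi+\eta\tilde\chi .
$$
These functions are admissible. Indeed, they are $C^1$, equal to $\Psi$ outside
$D$, and convex on $D$, where $\Psi=|\cdot|^2/2$. Their derivatives along any
line are therefore nondecreasing. At $u=(r,s)\in D$ their gradients differ from
$u$ by at most $|u|/2\le r$, and so lie in $[0,2]\times[-2,2]$. Note also that
these gradients vanish on $D_0$. For $i=1,2,3$, let $h_i\in\Gamma(X)$ be given
by \eqref{defh} with $f_0$ and $\Psi_{k,i}$ in place of $f$ and $\Psi_k$.

\textit{Step 3: their common subgradients.} We show that
$\bigcap_i\partial h_i(x)=T(x)$ for each $x$. If $x\notin\dom f_0$, both sides
are empty. If $f_0(x)=g(x)<+\infty$, then \eqref{contact} and Lemma \ref{chain}
give $\partial h_i(x)=\partial f_0(x)=T(x)$ for each $i$.

Let $f_0(x)<g(x)$, so that $T(x)=\emptyset$, and suppose that
$x^*\in\bigcap_i\partial h_i(x)$. In Lemma \ref{chain}, the function $(h_i)_x$ is
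a positive multiple of $f_0$ plus a continuous affine function. So there is
$y_i^*\in\partial f_0(x)$ such that
$$
x^*=y_i^*+\sum_k\lambda_k\bigl(\mu_{k,i}(g_k'-y_i^*)+\tau_{k,i}\eps_k\ell\bigr),
\qquad(\mu_{k,i},\tau_{k,i}):=\nabla\Psi_{k,i}(u_k(x)).
$$
By \eqref{smooth}, $\xi:=\langle v,y_i^*\rangle$ does not depend on $i$. With
$w_k:=(\langle v,g_k'\rangle-\xi,\ \eps_k\ell(v))$ we get
$$
\langle v,x^*\rangle=\xi+\sum_k\lambda_k\nabla\Psi_{k,i}(u_k(x))\cdot w_k,
\qquad i=1,2,3,
$$
the series being absolutely convergent by \eqref{weights}. Subtract the first
equation from the other two. Writing
$\Sigma:=\sum_k\lambda_k\eps_k\nabla\chi(u_k(x))\cdot w_k$, we obtain
$$
\Sigma=0,\qquad \ell(x)\,\Sigma+\ell(v)\sum_k\lambda_k\eps_k\chi(u_k(x))=0 .
$$
Since $\ell(v)\ne0$ and $\chi\ge0$, it follows that $\chi(u_k(x))=0$ for all $k$.
This contradicts Lemma \ref{cover}.
\end{proof}

On the line, every maximal monotone operator is a subdifferential, so two
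functions suffice by Corollary \ref{period2}. In higher dimension they do not.
The obstruction is Rolle's theorem, which likewise prevents a circle from being
the critical set of a smooth function on the plane (see \cite{NP91}).

\smallbreak
\noindent{\it Example.} Let $X$ be separable and reflexive with $\dim X\ge2$.
Write $X=\R^2\times Y$ and put
$$
T:=\bigl\{\bigl((u,y),(u,0)\bigr):|u|=1,\ y\in Y\bigr\}.
$$
This is $C(f,g)$ for $f(u,y)=|u|-1/2$ and $g(u,y)=|u|^2/2$, so it is the
intersection of three subdifferentials. Suppose that
$T\subset\partial h_1\cap\partial h_2$ with $h_1,h_2\in\Gamma(X)$. Each $h_i$ is
finite and constant on $\{u\}\times Y$ when $|u|=1$. Being convex and lsc, it is
then invariant under all translations by $Y$, and we view it as a function on
$\R^2$. For unit vectors $u,u'$,
$$
h_i(u')-h_i(u)\ge u\cdot(u'-u)=-\tfrac12|u-u'|^2 .
$$
So $h_i$ has zero derivative along the unit circle, and we may suppose that it
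vanishes there. Then $|u|-1\le h_i(u)\le0$ on the closed disc, so $h_i$ is
continuous on this disc. Hence $h_1-h_2$ has a local extremum at some $u$ with
$|u|<1$. After exchanging $h_1$ and $h_2$ if necessary, it is a local minimum,
and then $\emptyset\ne\partial h_2(u)\subset\partial h_1(u)$. Thus
$\partial h_1\cap\partial h_2\ne T$.

\section{Necessity of the assumptions on the space}

Theorem \ref{two} needs no separability, whereas the proof of Theorem
\ref{three} uses it several times. Our last result shows that this difference is
real, and that both statements on lower limits require reflexivity.

\begin{theo}\label{sharp}
Let $X$ be a Banach space.
\smallbreak
{\rm (1)} If $X$ is not reflexive, there is $(f_n)\subset\Gamma(X)$ such that
$\liminf\partial f_n$ is neither an intersection of maximal monotone operators
nor contained in an affine monotone operator.
\smallbreak
{\rm (2)} If $X$ is reflexive and not separable, there is
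$(f_n)\subset\Gamma(X)$ such that $\liminf\partial f_n$ is not an intersection
of countably many subdifferentials of functions in $\Gamma(X)$.
\end{theo}

\begin{proof}
(1) Write $X=\R\times Y$. Since $Y^*$ is not reflexive, \v{S}mulian's theorem
gives a decreasing sequence of nonempty closed bounded convex subsets of $Y^*$
with empty intersection. Pick $y_n^*$ in the $n$th set. The norm-closed convex
hulls of the tails of $(y_n^*)$ have empty intersection, so one of them is not
weak$^*$ closed. Dropping finitely many terms, we may suppose that it is
$K:=\overline{\operatorname{conv}}\{y_n^*:n\ge1\}$. Let
$$
f_n(t,y):=|t|+\max_{k\le n}\,\langle y,y_k^*\rangle,\qquad T:=\liminf\partial f_n .
$$
The range of $\partial f_n$ equals
$\partial f_n(0)=[-1,1]\times\operatorname{conv}\{y_1^*,\dots,y_n^*\}$. Hence
$T(0)=[-1,1]\times K$, which is not weak$^*$ closed. Maximal monotone operators
have weak$^*$ closed values, so $T$ is not an intersection of such operators.
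Moreover, $T$ contains the points $((t,0),(t^*,y_1^*))$ with
$t^*\in\partial|\cdot|(t)$, whose affine hull is not monotone.
\smallbreak
(2) We use two classical transfinite constructions. First, $X$ has a biorthogonal
system of cardinality $\aleph_1$. Indeed, suppose that countably many pairs have
been chosen, and let $W$ be the common kernel of their functionals. By
reflexivity, $(X/W)^*$ is the closed span of these functionals, so $X/W$ is
separable and $W$ is not. Choose the next vector in $W$, outside the closed span
of the previous ones, and the next functional by the Hahn--Banach theorem.

Second, there are sets $A_\alpha\subset\N$, $\alpha<\omega_1$, such that
$A_\alpha\setminus A_\beta$ is finite and $A_\beta\setminus A_\alpha$ is infinite
whenever $\alpha<\beta$. We construct them with infinite complements. At stage
$\beta$, a diagonal argument gives a set with infinite complement that contains
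each earlier set up to finitely many points. To obtain $A_\beta$, add to it every
second point of its complement.

Label the biorthogonal pairs as $(a_\alpha,a_\alpha^*)$ and
$(b_\alpha,b_\alpha^*)$ for $\alpha<\omega_1$, and
$(e_{\alpha\beta},e_{\alpha\beta}^*)$ for $\alpha<\beta<\omega_1$. Let $I$ be the
set of all indices $\alpha$ and $\alpha\beta$, and define $(x_i,x_i^*)$,
$i\in I$, by
$$
x_\alpha:=a_\alpha,\quad x_\alpha^*:=a_\alpha^*+b_\alpha^*,\qquad
x_{\alpha\beta}:=e_{\alpha\beta}+b_\alpha,\quad
x_{\alpha\beta}^*:=e_{\alpha\beta}^*+a_\beta^* .
$$
Then
\begin{equation}\label{pair}
\langle x_i,x_i^*\rangle=\langle x_{\alpha\beta},x_\alpha^*\rangle
=\langle x_\beta,x_{\alpha\beta}^*\rangle=1,
\end{equation}
and all other products $\langle x_i,x_{i'}^*\rangle$ vanish. Let $\nu_n(\alpha)$
be $1$ if $n\in A_\alpha$ and $0$ otherwise, and let
$\nu_n(\alpha\beta):=\nu_n(\beta)$. Let $I_n$ be obtained from $I$ by removing
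the indices $\alpha\beta$ with $\nu_n(\alpha)>\nu_n(\beta)$. Put
$$
f_n(x):=\sup_{i\in I_n}\bigl(\langle x,x_i^*\rangle+\nu_n(i)-1\bigr),\qquad
T:=\liminf\partial f_n .
$$
From the values of the products, $f_n(x_i)=\nu_n(i)$ for $i\in I_n$, the supremum
being attained at the index $i$. So $f_n\in\Gamma(X)$ and
$x_i^*\in\partial f_n(x_i)$. Each $i$ lies in $I_n$ for all large $n$. Hence
$(x_i,x_i^*)\in T$ for all $i\in I$.

We claim that $(x_{\alpha\beta},x_\alpha^*)\notin T$ for $\alpha<\beta$.
Otherwise, let $(y_n,y_n^*)\in\partial f_n$ tend to this point. For large $n$,
two subgradient inequalities give
$$
\nu_n(\alpha)-\nu_n(\beta)=f_n(x_\alpha)-f_n(x_{\alpha\beta})\ge
\langle x_\alpha-y_n,y_n^*\rangle+\langle y_n-x_{\alpha\beta},x_{\alpha\beta}^*\rangle .
$$
The right-hand side tends to $0$ by \eqref{pair}, while the left-hand side equals
$-1$ for infinitely many $n$. This proves the claim.

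Now let $h\in\Gamma(X)$ satisfy $T\subset\partial h$. By \eqref{pair},
$$
h(x_\alpha)\le h(x_{\alpha\beta})\le h(x_\beta)\qquad(\alpha<\beta).
$$
A nondecreasing real function on $\omega_1$ is eventually constant. So for all
sufficiently large $\alpha$ and all $\beta>\alpha$,
$$
h(x_{\alpha\beta})=h(x_\alpha)=h(x_\alpha)+\langle x_{\alpha\beta}-x_\alpha,x_\alpha^*\rangle,
$$
and hence $(x_{\alpha\beta},x_\alpha^*)\in\partial h$. Given countably many such
functions $h$, a single pair $\alpha<\beta$ serves for all of them. By the claim,
the intersection of their subdifferentials is larger than $T$.
\end{proof}

Together with Corollary \ref{period2} and Theorem \ref{three}, this yields:

\begin{cor}
Let $X$ be a nonzero Banach space.
\smallbreak
{\rm (1)} Every lower limit of maximal monotone operators on $X$ satisfies the
alternative of Corollary {\rm\ref{period2}(2)} if and only if $X$ is reflexive.
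\smallbreak
{\rm (2)} Every lower limit of subdifferentials of functions in $\Gamma(X)$ is
the lower limit of a periodic sequence of such subdifferentials if and only if
$X$ is separable and reflexive. The least period that always suffices is then two
if $\dim X=1$, and three otherwise.
\end{cor}

We do not know whether Corollary \ref{period2}(1), which concerns intersections
only, remains true without reflexivity.

\end{document}
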